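# The Kernel Projection Machine Is Not Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel projection machine of Zwald and Blanchard minimizes the empirical hinge loss over the leading kernel principal components, and selects their number by a penalty proportional to the dimension. It satisfies an oracle inequality when the components come from an independent sample. The algorithm itself computes them from the training inputs. We ask whether this reuse, which involves no labels, can do harm.

It can destroy consistency. For the Laplace kernel on the plane, we construct one compactly supported distribution with a noise margin on which, along a sequence of sample sizes, every output has training error at most $\varepsilon$ and generalization error at least $1-\varepsilon$. The independent-sample version is consistent on the same distribution. For the Gaussian kernel on Hilbert space, the failure also occurs for heavier penalties, however slowly they tend to zero.

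## 1 Introduction.

### 1.1 Classification with the hinge loss.

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample from a law $P$ on $\mathcal X\times\{-1,1\}$. Write $Q$ for the law of $X$, $Q_n$ for its empirical version, and $\eta(x)=P[Y=1\mid X=x]$. The *generalization error* of a real function $f$ is $\mathcal E(f)=P[Yf(X)\le0]$. Its *training error* $\mathcal E_n(f)$ is the corresponding sample frequency. A method is *consistent* if its generalization error converges in probability to that of the Bayes classifier $f^*=\operatorname{sign}(2\eta-1)$.

The empirical hinge loss is $L_n(f)=\frac1n\sum_i(1-Y_if(X_i))_+$. If $\operatorname{clip}f$ denotes the truncation of $f$ to $[-1,1]$, then $\mathcal E_n(f)\le L_n(\operatorname{clip}f)\le L_n(f)$, and

$$L_n(\operatorname{clip}f)-L_n(f^*)=\frac1n\sum_{i=1}^nY_if^*(X_i)\,\big|\operatorname{clip}f(X_i)-f^*(X_i)\big|.\tag{1}$$

All distributions in this paper satisfy the noise margin condition

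$$|\eta(x)-\tfrac12|\ge\tfrac14\quad\text{for all }x.\tag{2}$$

### 1.2 Principal components in regression and in classification.

Zwald and Blanchard [1] proposed to regularize hinge loss minimization by the dimension of a linear model, with no constraint on the norm. Under a noise margin, they proved that a penalty of order $D\log n/n$ yields an oracle inequality for any fixed sequence of models. Their algorithm, the *kernel projection machine* (KPM), takes its models from kernel principal component analysis (KPCA).

Their theory covers KPCA on an independent sample [1, Corollary 1]. Their algorithm and experiments use the training inputs, a step they support by the convergence of empirical eigenfunctions.

There are good reasons to expect this step to be harmless. KPCA never sees the labels, the selected dimension is $o(n)$, and the eigenspaces do converge [2]. In least squares regression, spectral cut-off computed on the training inputs attains optimal rates [3, 4], and in linear models it even dominates the other monotone spectral filters [5]. Perhaps for these reasons, the basic question does not seem to have been examined: *is the KPM consistent?* We show that it is not, even for a standard kernel in dimension two.

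Section 2 recalls the algorithm and states the main result. Section 3 treats the Gaussian kernel and heavier penalties. Section 4 discusses related work and the mechanism of the failure. The two longer proofs are in the appendix.

## 2 Inconsistency of the kernel projection machine.

### 2.1 The algorithm.

Given a positive definite kernel $k$, let

$$T_nf=\frac1n\sum_{i=1}^nk(\cdot,X_i)f(X_i).$$

Let $\widehat\Psi_1,\widehat\Psi_2,\dots$ be eigenfunctions for its positive eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, orthonormal in $L_2(Q_n)$ and chosen without using the labels. Put $\widehat S_D=\operatorname{span}(\widehat\Psi_1,\dots,\widehat\Psi_D)$. For a penalty level $\lambda>0$, the KPM [1, Section 4.1] computes

$$\widehat f_D\in\operatorname*{arg\,min}_{f\in\mathbb R+\widehat S_D}L_n(f),\qquad
\widehat D\in\operatorname*{arg\,min}_{D\ge1}\Big(L_n(\operatorname{clip}\widehat f_D)+\lambda D\Big).\tag{3}$$

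The minimizers need not be unique. Any $\widehat f_{\widehat D}$ obtained in this way is called an *output at level $\lambda$*.

### 2.2 Main result.

**Theorem 1.** *Let $k(x,x')=\exp(-\|x-x'\|_1)$ on $\mathbb R^2$, and let $\varepsilon\in(0,1)$. There exist a compactly supported distribution $P$ satisfying (2) and $\mathcal E(f^*)\le\varepsilon$, and integers $n_1<n_2<\cdots$, with the following property.*

*For $n=n_l$, with probability tending to one as $l\to\infty$, every output $\widehat f$ at every level $\lambda\in[n^{-10},n^{-10/11}]$ satisfies*

$$\widehat D\le2n^{9/10},\qquad\mathcal E_n(\widehat f)\le\varepsilon,\qquad\mathcal E(\widehat f)\ge1-\varepsilon.$$

The proof is in Appendix A. We add some comments.

- The range of $\lambda$ contains the level $C\log n/n$ prescribed in [1], for any constant $C$ and large $n$. No choice of $\lambda$ within this range and no rule for breaking ties avoids the failure. By rescaling, the theorem holds for any fixed kernel width.

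- On the same distribution, the KPM is consistent if KPCA uses an independent sample of size $n$ and $\lambda=C\log n/n$ with $C$ large. Indeed, the kernel is universal, so $f^*$ is approximated in $L_2(Q)$ by finitely many population eigenspaces. Their empirical versions converge [2], and [1, Corollary 1] applies. The support vector machine with this kernel is also consistent when suitably regularized [6].

- The same argument shows that the models computed from the training inputs have vanishing approximation error. The failure therefore lies in the estimation error. In particular, the oracle inequality of [1] does not extend to these models, whatever the constants.

- The bad functions have extremely large coefficients. The theorem concerns the estimator (3) in exact arithmetic, and does not assert that the failure is typical of real data.

## 3 The Gaussian kernel and heavier penalties.

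In this section $k(x,x')=\exp(-\|x-x'\|_2^2)$, the kernel used in the experiments of [1].

### 3.1 One component and a fixed sample size.

If the distribution may depend on $n$, one component suffices and the penalty is irrelevant. This example shows the source of the problem in its simplest form.

**Proposition 2.** *Let $\varepsilon\in(0,1)$. For every large enough $n$ there is a noiseless distribution on $\mathbb R^2\times\{-1,1\}$ such that, with probability at least $1-\varepsilon$, every output at every level $\lambda>0$ has $\widehat D=1$, training error $0$, and generalization error at least $1-\varepsilon$.*

*Proof.* Put mass $\varepsilon/4$ at the origin and mass $1-\varepsilon/2$ uniformly on the circle of radius $R$, both with label $+1$. Put the remaining mass, with label $-1$, uniformly on the circle of radius $R'$, where $e^{-R'^2}=(1-\frac1{2n})e^{-R^2}$.

Fix the component and the angle of each sample point, and let $R\to\infty$. For large $n$, with probability at least $1-\varepsilon/2$, the outer circle is sampled and the origin is sampled $N\ge2$ times. The Gram matrix of the distinct inputs tends to the identity. Hence $\widehat\lambda_1\to N/n$, and we may normalize the first eigenfunction by $\psi(0)=1$. The equation $T_n\psi=\widehat\lambda_1\psi$ then shows that $e^{R^2}\psi$ tends to

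$$\frac1{1-1/N},\qquad\frac{1-1/(2n)}{1-1/N},\qquad1,$$

respectively at sampled inner points, at sampled outer points, and at inner points with any unsampled angle. These three limits are strictly decreasing.

Thus $\psi$ separates the sample for large $R$. It follows that $\widehat D=1$ and that every output has zero hinge loss. Such an output is an increasing affine function of $\psi$ which is negative at the sampled outer points. It is therefore negative on a fraction tending to one of the inner circle. By dominated convergence, a large deterministic $R$ gives the claim. □

### 3.2 A fixed distribution and a heavy penalty.

One might hope to restore consistency by penalizing the dimension more strongly. In general this is impossible.

**Theorem 3.** *Let $\lambda_n\to0$ with $n\lambda_n/\log n\to\infty$, and let $\varepsilon\in(0,1)$. There exist a distribution with inputs in a compact subset of $\ell_2$, satisfying (2) and $\mathcal E(f^*)\le\varepsilon$, and integers $n_1<n_2<\cdots$, with the following property.*

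*For $n=n_l$, with probability tending to one, every output $\widehat f$ at level $\lambda_n$ satisfies $\mathcal E_n(\widehat f)\le\varepsilon$ and $\mathcal E(\widehat f)\ge1-\varepsilon$.*

The proof is in Appendix B. There, $\widehat D$ is bounded by a number fixed before $n_l$ is chosen, so it can be made to grow arbitrarily slowly along the sequence. The kernel is again universal [7], and the independent-sample version is again consistent.

## 4 Conclusion and discussion.

### 4.1 Summary of the results.

The dimension controls the estimation error of a model chosen independently of the training inputs. It does not control that of a model obtained from these inputs by KPCA. The independent sample in [1, Corollary 1] therefore cannot simply be dropped.

### 4.2 Comparison with other work.

The closest earlier observation is that principal component scores have different scales on training and test points in high dimension. Lee, Zou and Wright [8] analyze this in spiked models whose dimension grows with $n$. Abrahamsen and Hansen [9] study it for KPCA, including its effect on classification. Proposition 2 amplifies this known effect. Moscovich and Rosset [10] show more generally that unsupervised preprocessing can bias cross-validation.

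To our knowledge, these works do not give inconsistency for a fixed kernel and a fixed distribution. Theorem 1 does so with two-dimensional inputs and a nearly maximal gap between training and generalization error. It also differs from examples in which PCA discards the informative directions, such as [11], since those concern approximation error.

There is no conflict with the regression results [3, 4]. A least squares fit of labels $\pm1$ in $\widehat S_D$ has empirical norm at most one, hence squared kernel norm at most $1/\widehat\lambda_D$. Problem (3) provides no such bound.

### 4.3 Discussion: a Krylov space among the principal components.

In Proposition 2 the sample points are nearly orthogonal in feature space. This cannot happen on a fixed compact subset of the plane, so Theorem 1 needs another mechanism.

Its distribution lives on two perpendicular segments, a *bar* and a *stem*, between which the kernel has rank one. On the bar, an empirical eigenfunction is then essentially a resolvent of the bar's own empirical operator, applied to the constant function. Combining eigenfunctions amounts to applying a rational filter to that operator.

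Placing $m$ atoms on the stem supplies a polynomial filter of degree $m$. A Chebyshev polynomial of degree $m\ll n$ suppresses nearly $n$ spectral components at once. The resulting function almost vanishes at the sampled points of the bar and is very negative between them.

Chebyshev filters are classical in the analysis of conjugate gradients, and Krylov methods are known to have more degrees of freedom than components [12]. The point here is that KPCA can contain such a method.

### 4.4 Final remarks and open questions.

Our examples fail along a subsequence, and we do not know whether failure at all large $n$ is possible. We also leave open the consistency of the KPM for a fixed Gaussian kernel on $\mathbb R^d$, and for the planar Laplace kernel with penalties heavier than those of Theorem 1.

## Appendix

## A Inconsistency for the Laplace kernel.

For an interval $I$, write $\|\cdot\|_I$ for the supremum norm on $I$. We use two classical facts about a polynomial $H$ of degree at most $m$ (see [13]).

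- *Markov's inequality:* $\|H'\|_I\le2m^2\|H\|_I/|I|$.
- *Chebyshev's inequality:* $|H(\zeta)|\le|\mathcal T_m(\zeta)|\,\|H\|_I$ for real $\zeta\notin I$. Here $\mathcal T_m$ is the Chebyshev polynomial transported to $I$. It has $m$ simple zeros in $I$, and $\|\mathcal T_m\|_I=1$.

### A.1 Construction of the distribution.

Identify $u\in[0,1]$ with the point $(u/2,-u/2)$ of the bar, and $a\in[2,3]$ with the point $(a/2,a/2)$ of the stem. Then

$$k(u,u')=e^{-|u-u'|},\qquad k(a,a')=e^{-|a-a'|},\qquad k(a,u)=e^{-a}=:\kappa(a).$$

Fix pairwise disjoint nondegenerate closed intervals $U_l\subset(\frac12,1)$ and $V_l\subset[2,3]$, for $l\ge1$. We proceed in stages, starting from the single *site* $[0,\frac12]$ and the mass $w_1=\varepsilon/32$.

At stage $l$, let $t$ be a large multiple of the number of sites of the previous stage. Put

$$n=n_l=t^{10},\qquad\delta=n^{-\log n},\qquad I=[\zeta_-,\zeta_+]=\Big[\frac\delta{5n},\frac{6\delta}{t^7}\Big],\qquad I_0=[0,\zeta_+],$$

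and $w_{l+1}=w_l/n^2$. Let $m$ be the least integer with $|\mathcal T_m(0)|\ge\delta^{-3}$. Since $\zeta_+/\zeta_-=30t^3$,

$$m\asymp t^{3/2}\log^2n,\qquad\delta^{-3}\le|\mathcal T_m(0)|=\|\mathcal T_m\|_{I_0}\le3\delta^{-3}.\tag{4}$$

The stage adds three kinds of objects.

1. **Clusters.** Place $t^9$ clusters inside the previous sites, the same number in each, at mutual distances at least $1/n$. A cluster consists of an atom $c$ and the $t^2$ new sites $[c+i\delta,\,c+i\delta+\delta^4]$, $1\le i\le t^2$. These atoms share mass $w_l$ equally.

2. **Pairs.** Take $4m^2+3$ equally spaced points spanning $U_l$, with step $\Delta$. The two extreme points are single atoms. The others are atoms $p_0,\dots,p_{4m^2}$, each with a partner $p_j'=p_j+d_j$ of twice its mass. Pair $0$ has total mass $w_l$, and $d_0=\delta^3$. The other pairs and the two single atoms share mass $w_l$ equally. For $j\ge1$, choose $d_j$ so that
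$$\frac{2\sinh d_j}{Q(p_j)^{-1}+Q(p_j')^{-1}}$$
is the midpoint of the $j$-th of $4m^2$ equal subintervals of $I$.

3. **Stem.** Add equally spaced atoms in $V_l$, sharing mass $w_l$ equally, so that the stem has $m$ atoms in all.

The atoms of all stages have total mass at most $\varepsilon/4$. Put the remaining mass on the Cantor set defined by the nested sites, with equal mass for all sites of a given stage. Let $\eta=1$ on the Cantor set and on the stem. Let $\eta=3/4$ at the atoms of the bar, except that $\eta=1/4$ at the atom $p_0$ of each stage. Then (2) holds and $\mathcal E(f^*)\le\varepsilon$.

Call a sample of size $n=n_l$ *good* if:

- it contains no atom of a later stage;
- for each atom of stages $1,\dots,l$, the count of each label is within a factor $1\pm t^{-1/4}$ of its expectation;
- each atom in a pair of stage $l$ has a count within a factor $1\pm m^{-2}/100$ of its expectation;
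- each cluster of stage $l$ has empirical mass at most $2t^{-9}$.

The first condition fails with probability at most $8/n$. The others follow from Chernoff's bound and a union bound, since $n/m^6\asymp t/\log^{12}n$. Thus the sample is good with probability tending to one as $t\to\infty$, uniformly in the later stages.

From now on, the earlier stages are frozen, the sample is good, and $t\to\infty$. We write $x\preceq y$, or $y\succeq x$, if $x\le n^Cy$ for an absolute constant $C$ and all large $t$. For every $c>0$, $\delta^c$ is smaller than any fixed power of $1/n$. In particular, $x\preceq y+\delta^cx$ implies $x\preceq y$. All estimates are uniform over good samples. At each stage, $t$ is finally chosen so large that they hold and that the sample is good with probability at least $1-1/l$.

### A.2 Spectral estimates.

Let $A$ and $B$ be the sets of distinct sampled points on the stem and on the bar, so that $|A|=m$. Inner products and unsubscripted norms are those of $L_2(Q_n)$. This norm is within a factor $\sqrt n$ of the maximum over the sample. On $L_2(Q_n)$,

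$$T_n=\begin{pmatrix}T_A&\kappa\otimes\mathbf 1\\ \mathbf 1\otimes\kappa&T_B\end{pmatrix}.$$

Put $J_A=T_A^{-1}$ and $J_B=T_B^{-1}$. The inverse Gram matrix of the Laplace kernel on a line is tridiagonal. Explicitly, if $B=\{u_1<\dots<u_M\}$, $h_i=u_{i+1}-u_i$ and $h_0=h_M=\infty$, then

$$\langle\varphi,J_B\varphi\rangle=\sum_{i<M}\frac{(\varphi(u_{i+1})-\varphi(u_i))^2}{2\sinh h_i}+\sum_i\beta_i\varphi(u_i)^2,\qquad\beta_i=\frac{\tanh\frac{h_{i-1}}2+\tanh\frac{h_i}2}2.\tag{5}$$

The same formula holds on $A$. We call the terms of the first sum *bonds*. By Cauchy–Schwarz, on a run of consecutive points of small diameter $h$,

$$(\max\varphi-\min\varphi)^2\le2\sinh(h)\times(\text{sum of the bonds of the run}).\tag{6}$$

Partition $B$ into *groups*: the clusters of stage $l$, its pairs, and the remaining atoms taken singly. Each group contains an atom and has diameter $\preceq\delta$. Distinct groups are at least $1/n$ apart. Let $N$ be their number, and put

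$$D_0=N+m\le2t^9.$$

Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $T_B$, with orthonormal eigenvectors $\phi_i$. Put $v=J_B\mathbf 1$ and $v_i=\langle v,\phi_i\rangle$. For each pair, define $e_j$ and $z_j$ by

$$\langle e_j,\varphi\rangle=\varphi(p_j')-\varphi(p_j),\qquad z_j=\frac{2\sinh d_j}{\|e_j\|^2}.$$

Note that $\|e_j\|^2=Q_n(p_j)^{-1}+Q_n(p_j')^{-1}\ge4$, and that $\delta^3\preceq z_0\le3\delta^3$.

**Lemma 4.**

*(i) For $j\ge1$, $z_j\in I$. Every polynomial $H$ of degree at most $m$ satisfies $\|H\|_I\le2\max_{j\ge1}|H(z_j)|$.*

*(ii) $\|J_A\|\preceq1$, $\|v\|\preceq1$, $\zeta_N\succeq1$ and $\widehat\lambda_{D_0}\succeq1$.*

*(iii) For $j\ge0$, $\|(J_B-z_j^{-1})e_j\|\preceq1$ and $-\langle e_j,v\rangle\succeq1$.*

*(iv) There is $N'\ge N$ such that $\zeta_i\in I$ for $N<i\le N'$, $\zeta_{N'+1}\le3\delta^3$, and $\zeta_i\le3\delta^4$ for $i>N'+1$.*

*Proof.* (i) On a good sample, $z_j$ lies in the middle half of its subinterval. Apply Markov's inequality.

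(ii) The stem atoms are at least $1/n$ apart, so (5) bounds $J_A$. It also gives $v(u_i)=\beta_i/Q_n(u_i)$, which bounds $v$.

Let $J_0$ be the part of $J_B$ given by the second sum in (5) and the bonds between groups. Then $\|J_0\|\preceq1$, and $J_B=J_0$ on vectors that are constant on each group. The min–max principle gives $\zeta_N\succeq1$.

If $a_1=\min A$, then $\kappa=e^{-a_1}k(\cdot,a_1)$ on $A$. Hence

$$\langle J_A\kappa,\varphi\rangle=e^{-a_1}\varphi(a_1),\qquad\langle\kappa,J_A\kappa\rangle\le e^{-4},\qquad\langle\mathbf 1,J_B\mathbf 1\rangle=\sum_i\beta_i\le\tfrac32.\tag{7}$$

By Cauchy–Schwarz, these bounds imply $T_n\ge\frac12(T_A\oplus T_B)$. Thus $\widehat\lambda_{D_0}\succeq1$.

(iii) The bond of pair $j$ is the operator $e_j\otimes e_j/(2\sinh d_j)$. Therefore $(J_B-z_j^{-1})e_j=J_0e_j$. At both atoms of the pair, $\beta\sim\Delta/4$, whereas $Q_n(p_j')\sim2Q_n(p_j)$. So $\langle e_j,v\rangle\sim-\Delta/(8Q_n(p_j))$.

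(iv) Suppose $\varphi$ has empirical mean zero on every group. On a cluster, (6) bounds its squared norm by $2t^{-9}\cdot3t^2\delta=\zeta_+$ times the sum of the cluster's bonds. On a pair the factor is $z_j\le\zeta_+$. Hence $\zeta_{N+1}\le\zeta_+$.

Call *short* the bond of pair $0$ and the bonds inside a site of stage $l$. Let $W$ be the space on which all short bonds vanish, and let $N'=\dim W$. The other bonds in a cluster have length at least $\delta/2$. On $W$, the form (5) is thus at most

$$\Big(\max\big(4n/\delta,\ \max_{j\ge1}z_j^{-1}\big)+\|J_0\|\Big)\|\varphi\|^2\le\|\varphi\|^2/\zeta_-,$$

because the maximum falls short of $1/\zeta_-$ by an amount $\succeq1/\delta$. So $\zeta_{N'}\ge\zeta_-$.

Finally, (6) shows that the form is at least $\|\varphi\|^2/(3\delta^3)$ on $W^\perp$, and at least $\|\varphi\|^2/(3\delta^4)$ on $W^\perp\cap e_0^\perp$. Min–max gives the last two claims. □

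### A.3 The filter attached to a function of the model.

Fix $f=b+g$ with $b\in\mathbb R$ and $g=\sum_{k\le D_0}g_k\widehat\Psi_k$. Subscripts $A$ and $B$ denote restrictions. For $\zeta\in I_0$, define

$$\alpha(\zeta)=\sum_{k\le D_0}\frac{g_k\widehat\Psi_k}{\widehat\lambda_k-\zeta},\qquad r(\zeta)=b+\langle\kappa,\alpha_A(\zeta)\rangle.$$

The equation $(T_n-\zeta)\alpha=g$ reads

$$(T_A-\zeta)\alpha_A=g_A-\langle\mathbf 1,\alpha_B\rangle\kappa,\qquad(T_B-\zeta)\alpha_B=f_B-r(\zeta)\mathbf 1.\tag{8}$$

Take $\zeta=\zeta_i$ in the second equation and use $\langle\mathbf 1,\phi_i\rangle=\zeta_iv_i$. This gives

$$\langle f_B,\phi_i\rangle=\zeta_i\,r(\zeta_i)\,v_i\qquad(i>N).\tag{9}$$

So $r$ acts as a filter on the sample. Its value at zero governs $f$ off the sample. Indeed, $g=T_n\alpha(0)$ on the whole plane, so on the bar $f-r(0)$ is a combination of the functions $e^{-|u-u_i|}$. Writing $\mathcal J$ for interpolation by these functions, we obtain

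$$f(u)=\mathcal Jf_B(u)+r(0)\big(1-\mathcal J\mathbf 1(u)\big),\qquad u\in[0,1].\tag{10}$$

Between $u_i$ and $u_{i+1}$, the interpolation weights are $\sinh(u_{i+1}-u)/\sinh h_i$ and $\sinh(u-u_i)/\sinh h_i$. Outside $[u_1,u_M]$ there is a single weight $e^{-\operatorname{dist}(u,B)}$. It follows that

$$|\mathcal Jf_B(u)|\le\max_B|f|,\qquad1-\mathcal J\mathbf 1(u)\ge\tfrac13\operatorname{dist}(u,B)^2.\tag{11}$$

We now show that $r$ is close to a polynomial of degree $m$, and that the pairs measure its values. Let $f^{\rm lo}$ be the projection of $f_B$ on $\phi_1,\dots,\phi_N$, and put

$$s=\|f^{\rm lo}\|+\delta\|r\|_I,\qquad H(\zeta)=\det(1-\zeta J_A)\,\big(b+\langle\kappa,(T_A-\zeta)^{-1}g_A\rangle\big).$$

The function $H$ is a polynomial of degree at most $m$.

**Lemma 5.** *There is $\theta\in[0.9,1]$, depending only on the sample, such that:*

*(a) $\|\theta r-H\|_I\preceq s$ and $|\theta r(0)-H(0)|\preceq\delta\|r\|_{I_0}+s$;*

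*(b) $\|r\|_{I_0}\preceq\delta^{-3}(\|r\|_I+\|f^{\rm lo}\|)\le\delta^{-4}s$;*

*(c) $|r(\zeta)-r(0)|\preceq\delta^{-2}s$ for $0\le\zeta\le3\delta^3$;*

*(d) $|\langle e_j,f_B\rangle-z_jr(z_j)\langle e_j,v\rangle|\preceq\delta s$ for every $j\ge0$.*

*Proof.* The function $r$ is a polynomial of degree at most $D_0$ divided by $\prod_{k\le D_0}(1-\zeta/\widehat\lambda_k)$. On $I_0$ this denominator lies in $[\frac12,1]$, and its derivative has modulus $\preceq1$. Markov's inequality gives

$$\|r'\|_I\preceq\delta^{-1}\|r\|_I,\qquad\|r'\|_{I_0}\preceq\delta^{-1}\|r\|_{I_0}.\tag{12}$$

Write $r[x,y]$ for the divided difference, and put

$$F_A=\langle\kappa,(T_A-\zeta)^{-1}\kappa\rangle,\qquad F_B=\sum_{i\le N}\frac{\langle\mathbf 1,\phi_i\rangle^2}{\zeta_i-\zeta},\qquad E=\sum_{i>N}\zeta_i^2v_i^2\,r[\zeta_i,\zeta].$$

The second equation of (8), together with (9), gives

$$\langle\mathbf 1,\alpha_B\rangle=\langle\mathbf 1,(T_B-\zeta)^{-1}f^{\rm lo}\rangle-F_Br+E,$$

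with the values at $\zeta=\zeta_i$ obtained by continuity. Substituting in the first equation,

$$(1-F_AF_B)\,r=\frac H{\det(1-\zeta J_A)}-F_A\big(\lang\mathbf 1,(T_B-\zeta)^{-1}f^{\rm lo}\rangle+E\big).$$

On $I_0$, the determinant, $F_A$ and $F_B$ differ from their values at zero by $\preceq\delta$. Take $\theta=1-F_A(0)F_B(0)$, which lies in $[0.9,1]$ by (7). Then $|\theta r-H|\preceq\delta|r|+\|f^{\rm lo}\|+|E|$ pointwise on $I_0$. Bounding $E$ by (12) and Lemma 4(iv) yields

$$\|\theta r-H\|_{I_0}\preceq\delta\|r\|_{I_0}+\|f^{\rm lo}\|,\qquad\|\theta r-H\|_I\preceq s+\delta^5\|r\|_{I_0}.\tag{13}$$

By (13), Chebyshev's inequality and (4),

$$\|r\|_{I_0}\preceq\delta^{-3}\|H\|_I+\|f^{\rm lo}\|\preceq\delta^{-3}\big(\|r\|_I+\|f^{\rm lo}\|\big)+\delta^2\|r\|_{I_0}.$$

This proves (b). Now (13) gives (a), and (12) gives (c).

For (d), put $\rho(\zeta)=\zeta r(\zeta)$, $z=z_j$ and $\sigma=(J_B-z^{-1})e_j$. Then $\|\sigma\|\preceq1$, and

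$$(z-\zeta_i)\langle e_j,\phi_i\rangle=z\zeta_i\langle\sigma,\phi_i\rangle.\tag{14}$$

Moreover, $|\rho|\preceq s$ on $I$ and $|\rho|\preceq\delta^{-1}s$ on $[0,3\delta^3]$. The quantity in (d) is the modulus of

$$\sum_i\langle e_j,\phi_i\rangle\big(\langle f_B,\phi_i\rangle-\rho(z)v_i\big),$$

a sum of at most $n$ terms. By (14), a term with $i\le N$ has modulus $\preceq z(s+|\rho(z)|)\preceq\delta s$. By (9) and (14), a term with $i>N$ has modulus $\preceq z\zeta_i|\rho[\zeta_i,z]|$. There are three cases.

- If $z$ and $\zeta_i$ both lie in $I$, this is $\preceq\delta^2\|r\|_I\le\delta s$.
- If both are at most $3\delta^3$, it is $\preceq\delta^6\|r\|_{I_0}\preceq\delta^2s$.
- Otherwise $|z-\zeta_i|\succeq\delta$, and it is $\preceq\delta^4\cdot\delta^{-2}s$.

This proves (d). □

### A.4 Two properties of the model.

The first property is that a function which is moderate at the atoms of the bar can separate pair $0$ only by being negative away from the sample.

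**Lemma 6.** *Let $f\in\mathbb R+\widehat S_{D_0}$ satisfy $|f|\le n$ at every sampled atom of the bar, and $f(p_0')-f(p_0)\ge1$. Then $f(u)<0$ at every point of the bar with $\operatorname{dist}(u,B)\ge\delta/2$.*

*Proof.* Lemma 5(d) and Lemma 4(iii) give

$$\delta|r(z_j)|\preceq1+\delta s\quad(j\ge1),\qquad\delta^3|r(z_0)|\preceq1+\delta s.$$

Using Lemma 5(a) to pass between $r$ and $H$, Lemma 4(i) turns the first bound into $\delta\|r\|_I\preceq1+\delta s$. By Lemma 5(c), the second extends to all of $[0,3\delta^3]$. Hence (9) gives $\|f_B-f^{\rm lo}\|\preceq1+\delta s$.

Since $\langle f^{\rm lo},J_Bf^{\rm lo}\rangle\preceq\|f^{\rm lo}\|^2$, (6) shows that $f^{\rm lo}$ varies by $\preceq\sqrt\delta\,s$ on each group. Every group contains an atom, where $|f|\le n$. Therefore $\|f^{\rm lo}\|\preceq1+\sqrt\delta\,s$. We conclude that $s\preceq1$ and $\max_B|f|\preceq1$.

Parts (c) and (d) of Lemma 5 now give

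$$\big|\langle e_0,f_B\rangle-z_0\,r(0)\langle e_0,v\rangle\big|\preceq\delta.\tag{15}$$

Here $\langle e_0,f_B\rangle\ge1$ and $\langle e_0,v\rangle<0$, so $-r(0)\succeq\delta^{-3}$. By (10) and (11), $f(u)\le n^C-n^{-C}\delta^{-1}<0$. □

The second property is that the model can fit the sample almost perfectly.

**Lemma 7.** *There is $f\in\mathbb R+\widehat S_{D_0}$ with $f\ge1$ on $A$ and $\max_B|f-f^*|\preceq\delta$.*

*Proof.* The linear map $(b,g)\mapsto(b,g_A,f^{\rm lo})$ acts between spaces of dimension $1+m+N$. If the image of $(b,g)$ is zero, then $H=0$, and Lemma 5(a) gives $\|r\|_I\preceq\delta\|r\|_I$. So $r=0$, then $f_B=0$ by (9), and thus $g=0$. The map is therefore bijective, and we may prescribe $b$, $g_A$ and $f^{\rm lo}$.

Let $\xi_1,\dots,\xi_m$ be the zeros of $\mathcal T_m$, let $\chi(a)=e^a$, and put

$$H_0=\frac{2\theta}{z_0\langle e_0,v\rangle},\qquad b=\frac{H_0}{\xi_1\cdots\xi_m\det J_A},\qquad g_A=-b\prod_{j=1}^m(1-\xi_jJ_A)\,\chi.$$

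Let $f^{\rm lo}$ be the projection of $f_B^*$ on $\phi_1,\dots,\phi_N$.

*Values on the stem.* We have $\delta^{-3}\preceq-H_0\preceq\delta^{-3}$ and $\xi_j\|J_A\|\preceq\delta$. Thus $b\le-1$, and the product of operators is within $\preceq\delta$ of the identity. Hence $f=|b|(e^a-1+o(1))\ge1$ on $A$.

*The polynomial $H$.* On $A$, $\chi$ is proportional to $k(\cdot,\max A)$, so $J_A\chi$ is supported at $\max A$. As $J_A$ is tridiagonal, $J_A^i\chi$ vanishes at $\min A$ for $1\le i<m$. By (7), every polynomial $q$ of degree less than $m$ therefore satisfies $\langle J_A\kappa,q(J_A)\chi\rangle=q(0)$.

Since $(T_A-\xi_j)^{-1}=J_A(1-\xi_jJ_A)^{-1}$, it follows that $H(\xi_j)=0$ for all $j$. The coefficient of $\zeta^m$ in $H$ is $(-1)^mb\det J_A$. Consequently $H=H_0\,\mathcal T_m/\mathcal T_m(0)$, and $\|H\|_I\preceq1$ by (4).

*Values on the bar.* Lemma 5(a) and (b) give, in turn,

$$\|r\|_I\preceq1,\qquad s\preceq1,\qquad\|r\|_{I_0}\preceq\delta^{-3},\qquad|\theta r(0)-H_0|\preceq\delta^{-2}.$$

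Since $s\preceq1$, (15) holds again. Put $y=f_B-f_B^*$. The choice of $H_0$ and the equality $\langle e_0,f_B^*\rangle=2$ yield $|\langle e_0,y\rangle|\preceq\delta$.

We bound the coordinates of $y$. They vanish for $i\le N$. Let $i>N$ and $i\ne N'+1$. Then (9) and Lemma 4(iv) give $|\langle f_B,\phi_i\rangle|\preceq\delta$.

Write $f_B^*=y_0+2e_0/\|e_0\|^2$, where $y_0$ is constant on each group. As $\|J_By_0\|\preceq1$, we have $|\langle y_0,\phi_i\rangle|\preceq\delta$. Also, (14) gives $|\langle e_0,\phi_i\rangle|\preceq\delta^3$ for every $i\ne N'+1$. So all coordinates of $y$, except possibly the one of index $N'+1$, have modulus $\preceq\delta$.

Finally $|\langle e_0,\phi_{N'+1}\rangle|\ge1$, because $\|e_0\|\ge2$. The bound on $\langle e_0,y\rangle$ then controls the remaining coordinate. □

### A.5 Model selection: proof of Theorem 1.

On a good sample, $f^*$ is the majority label at each sampled point. Hence, when the terms of (1) are grouped by input, every contribution is nonnegative. By Lemma 7 and $\lambda\ge n^{-10}$,

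$$L_n(\operatorname{clip}\widehat f_{D_0})\le L_n(\widehat f_{D_0})\le L_n(f^*)+n^C\delta<L_n(f^*)+\lambda.$$

Every $D>D_0$ therefore has a larger criterion in (3) than $D_0$. Any output $\widehat f$ satisfies

$$\widehat D\le D_0,\qquad L_n(\operatorname{clip}\widehat f)-L_n(f^*)\le\lambda(D_0+1)\le3n^{9/10-10/11}.\tag{16}$$

Since $L_n(f^*)\le\varepsilon/2+o(1)$, this proves the claims on $\widehat D$ and on the training error.

In (1), the atoms $p_0$ and $p_0'$ each carry a weight of at least $w_l/7$, a number fixed before $t$. Thus (16) forces $\widehat f(p_0')\ge\frac12$ and $\widehat f(p_0)\le-\frac12$.

Moreover, $L_n(\widehat f)\le L_n(0)=1$, and both labels occur at each sampled atom of the bar. Hence $|\widehat f|\le n$ at these atoms.

Lemma 6 now shows that $\widehat f<0$ on every site of stage $l$ that contains no sample point. At most $t^{10}$ of the $t^{11}$ sites contain one, and the Cantor set has label $+1$. Therefore

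$$\mathcal E(\widehat f)\ge(1-\varepsilon/4)(1-1/t)\ge1-\varepsilon.\qquad\square$$

## B Proof of Theorem 3.

**The distribution.** Build a rooted tree in which every ordinary node of depth $l-1$ has $n_l^3$ ordinary children. In addition, one ordinary node of depth $l-1$ has a special child $\nu_l$, whose children are two leaves $p_l,p_l'$.

Give the ordinary nodes of depth $l\ge0$ the value $c_l=1-2^{-l-1}$. Put $c(\nu_l)=1-\tau_l$, with $0<\tau_l<2^{-l-1}$, and $c=1$ at the leaves. Map each leaf and each infinite branch to

$$\sum_\nu\sqrt{\tfrac12\log\big(c(\nu)/c(\nu^-)\big)}\;\mathbf e_\nu\in\ell_2.$$

Here $\nu$ runs over the non-root nodes of its path, $\nu^-$ is the parent of $\nu$, and the $\mathbf e_\nu$ are orthonormal. The image is compact. On it, the Gaussian kernel of two distinct points is the value of $c$ at their last common node. Equivalently,

$$k=\sum_\nu\big(c(\nu)-c(\nu^-)\big)\,\mathbf 1_\nu\otimes\mathbf 1_\nu,\tag{17}$$

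where $\mathbf 1_\nu$ indicates the points below $\nu$, and $c(\nu^-)=0$ at the root.

Put $Q(p_l)=w_l/3$ and $Q(p_l')=2w_l/3$, where $w_1=\varepsilon/8$ and $w_{l+1}=w_l/n_l^2$. Spread the remaining mass uniformly over the infinite branches. Let $f^*=-1$ at the leaves $p_l$ and $f^*=1$ elsewhere, and flip each label with probability $\varepsilon/4$. At stage $l$ we choose $n=n_l$ large, and then $\tau=\tau_l$ small.

**The sample.** Call *classes* the $2l$ leaves of stages $1,\dots,l$ and, for each ordinary node of depth $l-1$, the set of infinite branches through it. Their number, $D_0+1$, does not depend on $n$. With probability tending to one as $n\to\infty$:

- no leaf of a later stage is sampled;
- the sampled infinite branches pass through distinct nodes of depth $l$;
- the count of each label in each class is within a factor $1\pm\frac1{10}$ of its expectation.

We also need the event that, for all $D\le n$ and all $f\in\mathbb R+\widehat S_D$,

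$$L_n(\operatorname{clip}f)\ge L_n(f^*)-\frac{2(D+4)\log_2(n+1)}n.\tag{18}$$

To bound its probability, condition on the inputs and put $\xi_i=Y_if^*(X_i)$. Since $\mathbb E\,2^{-\xi_i}\le1$, any fixed set $U$ of indices satisfies $\mathbb P[\sum_{i\in U}\xi_i\le-x]\le2^{-x}$. By Sauer's lemma there are at most $(n+1)^{D+2}$ sets $\{i:f^*(X_i)f(X_i)<a\}$. Take $x=(D+4)\log_2(n+1)$, apply a union bound, and integrate over $a\in[-1,1]$. By (1), (18) holds with probability at least $1-1/n$.

**The empirical eigenspace.** The vectors that are constant on each class form a $T_n$-invariant space of dimension $D_0+1$. On its orthogonal complement, $T_n$ is multiplication by $(1-c_{l-1})/n$.

Keep in (17) only the ordinary nodes of depth $l-1$, the earlier leaves, and $\nu_l$. Their $D_0$ indicators are linearly independent, so $\widehat\lambda_{D_0}$ is bounded below independently of $n$ and $\tau$.

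Define $e$ by $\langle e,\varphi\rangle=\varphi(p_l')-\varphi(p_l)$. Since $\langle e,T_ne\rangle=2\tau$, the remaining eigenvalue $\zeta$ tends to zero with $\tau$. Its unit eigenvector $\phi$ can be chosen to converge to $e/\|e\|$. Thus, on the sample, $\widehat S_{D_0}$ consists of the class-constant vectors orthogonal to $\phi$.

Let $K$ be the Gram matrix of the distinct inputs. It commutes with the exchange of $p_l$ and $p_l'$. As $\tau\to0$, it stays invertible on the vectors fixed by this exchange, where its limit corresponds to the tree with the two leaves merged.

For a tree matrix of the form (17), the inverse has positive row sums (cf. [14]). This follows by induction from

$$(K'+c\,\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac{K'^{-1}\mathbf 1}{1+c\,\mathbf 1^\top K'^{-1}\mathbf 1}.$$

Hence $K^{-1}\mathbf 1$ converges to a positive vector with equal entries at $p_l$ and $p_l'$. The rows of $K^{-1}$ at all other points stay bounded.

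Put $v=T_n^{-1}\mathbf 1$, so that $v(x)=(K^{-1}\mathbf 1)(x)/Q_n(x)$. Because $Q_n(p_l')>Q_n(p_l)$, the limit of $\langle e,v\rangle$ is negative. Therefore

$$\langle\mathbf 1,\phi\rangle=\zeta\langle v,\phi\rangle\quad\text{tends to }0\text{ through negative values}.\tag{19}$$

For fixed $n$ there are finitely many possible class counts, so these limits are uniform.

**The output.** By (19), there is $b$ with $f^*-b\perp\phi$. So $\mathbb R+\widehat S_{D_0}$ contains a function equal to $f^*$ on the sample.

For $D>D_0$ we have $\lambda_n(D-D_0)\ge\lambda_nD/(D_0+1)$. For large $n$ this exceeds the last term of (18). Hence every output $\widehat f=b+g$ has $\widehat D\le D_0$, is class-constant on the sample, and satisfies

$$L_n(\operatorname{clip}\widehat f)\le L_n(f^*)+\lambda_nD_0.$$

Each class contains both labels and has majority $f^*$. As in Section A.5, it follows for large $n$ that $\mathcal E_n(\widehat f)\le\varepsilon$, that $\langle e,\widehat f\rangle\ge1$, and that $|\widehat f|\le n$ on the sample. By (19),

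$$b=\langle\widehat f,\phi\rangle/\langle\mathbf 1,\phi\rangle\longrightarrow-\infty\qquad(\tau\to0),$$

uniformly over the outputs.

Let $x$ be an infinite branch whose node of depth $l$ is unvisited, and let $X_i$ be a sample point of its class. The kernel sections at $x$ and at $X_i$ agree at every other sample point. Therefore

$$\widehat f(x)=\widehat f(X_i)-(1-c_{l-1})\big(K^{-1}\widehat f-b\,K^{-1}\mathbf 1\big)(X_i)\longrightarrow-\infty.$$

For small $\tau$, every output is thus negative at all such $x$, and

$$\mathcal E(\widehat f)\ge(1-\varepsilon/4)^2(1-n^{-2})\ge1-\varepsilon.\qquad\square$$
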